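\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\idle}{\mathcal{P}_{\mathrm{idle}}}
\newcommand{\work}{\mathcal{P}_{\mathrm{work}}}
\newcommand{\G}{\mathcal{G}}

\title{Placing the Idle Time: A Short Proof for Carbon-Aware Scheduling\\ on One Processor with Fixed Order and Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the supply of green power varies over time, the carbon cost of a workflow depends on when its tasks run. Schweisgut, Benoit, Robert and Meyerhenke studied the minimization of this cost for non-preemptive tasks with a given mapping, a given order and a deadline. Their main theorem states that the problem is polynomial on one processor. We give a short, self-contained proof that places the idle time units instead of the tasks. If there are $n$ tasks and the green budget is constant on each of $J$ intervals, the idle units fall into at most $(n+1)J$ batches of interchangeable units. No batch needs to be split, so a two-term recurrence finds an optimal schedule with $O(n^2J)$ arithmetic operations. We also reprove their strong NP-completeness theorem, in which the number of processors is part of the input, and we show NP-completeness in the ordinary sense for exactly two processors.
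\end{abstract}

\section{Introduction}

A computing center that draws on solar or wind power can lower its emissions by postponing work until enough green power is available. In a workflow, however, postponing one task also delays its successors, and a deadline limits the total delay.

Schweisgut, Benoit, Robert and Meyerhenke~\cite{SBRM25} isolate this trade-off by fixing the processor of every task and the order on every processor, so that only the start times remain to be chosen. Their main theorem~\cite[Theorem~4.1]{SBRM25} is that optimal start times can be found in polynomial time on one processor. The difficulty is that times are written in binary, so an algorithm cannot afford to try every start time.

We avoid start times altogether. On one processor, the amount of idle time is known in advance, and a schedule only decides how many tasks precede each idle unit. There may be exponentially many idle units, but they form polynomially many consecutive batches whose members face exactly the same choice. All members of a batch can copy the one that chose best. This observation is all that is needed to make the algorithm polynomial.

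\paragraph*{Contributions.}
Our main contribution is (i) this proof of the one-processor theorem, in the full model of~\cite{SBRM25} and with an explicit bound of $O(n^2J)$ arithmetic operations for $n$ tasks and $J$ budget intervals. It relies on no outside result. To cover the hardness statements of~\cite{SBRM25} as well, we add (ii) a short proof of strong NP-completeness when the number of processors is part of the input, and (iii) a proof of ordinary NP-completeness for two processors. The three proofs can be read separately.

\paragraph*{Outline.}
Section~\ref{sec.related} reviews earlier proofs, and Section~\ref{sec.framework} recalls the model. The results are in Section~\ref{sec.complexity}, and Section~\ref{sec.conclusion} concludes. The two-processor reduction is deferred to Appendix~\ref{app.two}.

\section{Related Work}
\label{sec.related}

The closest work is~\cite{SBRM25}. Its proof begins with a pseudo-polynomial dynamic program (DP) over task end times. It then shows that, in some optimal schedule, every block of back-to-back tasks starts or ends at an interval boundary. For this, a block is shifted in a suitable direction until one of its two ends reaches a boundary or it merges with a neighbor, and the step is repeated by induction. Enumerating blocks and boundaries leaves $O(n^3J)$ candidate end times for the DP. In a later paper~\cite{SBRM26}, the same authors show that the one-processor problem is strongly NP-complete if the order is free.

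Choosing start times for a fixed sequence is known as a \emph{timing problem}; see the survey by Vidal et al.~\cite{VCGP15}. Block shifting is a classical technique there~\cite{GTW88}. Sourd~\cite{Sourd05} and Ibaraki et al.~\cite{IIKMUY05} allow each task a non-convex piecewise linear cost. This includes our one-processor problem, with $O(J)$ pieces per task, and the bound of~\cite{IIKMUY05} then becomes $O(n^2J)$. Hence we do not claim the running time as new. These algorithms propagate piecewise linear value functions. They must maintain such functions under sums and running minima, and their analysis must control the new breakpoints that the minima create.

Fixed sequences also arise under time-of-use electricity tariffs. Aghelinejad et al.~\cite{AOY19} and Benedikt et al.~\cite{BMNH25} treat them by shortest paths in graphs indexed by time slots. This is polynomial when the input lists every slot, but only pseudo-polynomial in the present model.

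Two ingredients of our proof are standard: offsetting times by prefix sums of the task lengths, as in the link between timing and isotonic regression~\cite{VCGP15}, and the DP for a best non-decreasing sequence, see e.g.~\cite{Rote19}. What we contribute is the use of idle units as the decision variables, together with their grouping into batches. We are not aware of an earlier proof of the theorem along these lines.

\section{Framework}
\label{sec.framework}

We use the model of~\cite{SBRM25}. Time is discrete, and all input numbers are non-negative integers written in binary.

\paragraph{Platform and application.}
There are $P$ processors and $n\ge 1$ tasks $v_1,\dots,v_n$, subject to precedence constraints. Task $v_i$ runs without interruption for $\omega(v_i)$ time units. The processor of each task and the order of the tasks on each processor are given, and a processor runs one task at a time. The tasks are \emph{independent} if these orders are the only precedence constraints.

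A communication between two processors is treated as one more task, and its link as one more processor. No communication occurs with one processor or with independent tasks, and the unused links in our reductions consume no power.

\paragraph{Power profile.}
Processor $p_i$ always consumes $\idle^i$, and it consumes an additional $\work^i$ while it is active. The horizon $[0,T[$ is partitioned into consecutive intervals $I_j=[b_j,e_j[$, $1\le j\le J$, with $b_1=0$ and $e_J=T$. Each time unit of $I_j$ has a green power budget $\G_j$.

\paragraph{Carbon cost.}
A \emph{schedule} gives each task an integer start time, so that all orders and precedence constraints are respected and all tasks run within $[0,T[$. If $\mathcal{P}_t$ denotes the total power consumed during time unit $t$, the carbon cost is
\[
\mathcal{CC}=\sum_{j=1}^{J}\ \sum_{t\in I_j}\max(\mathcal{P}_t-\G_j,\,0).
\]

\paragraph{Optimization problem.}
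We seek a schedule of minimum cost. The decision version asks for a schedule of cost at most a given bound $C$. It belongs to NP: after sorting the interval boundaries and the start and end times of a schedule, the cost per time unit is constant between consecutive points, so $\mathcal{CC}$ can be evaluated in polynomial time.

\section{Complexity Results}
\label{sec.complexity}

We first prove the one-processor theorem, and then turn to several processors.

\subsection{Polynomial algorithm for one processor}

\begin{theorem}
\label{th.one}
With one processor, the problem can be solved in polynomial time. More precisely, $O(n^2J)$ arithmetic operations on integers of polynomial length suffice to find an optimal schedule or to report that no schedule exists.
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_n$ be the given order, and let $W_k=\omega(v_1)+\dots+\omega(v_k)$ for $0\le k\le n$. Every schedule has exactly $D=T-W_n$ idle time units. There is no schedule if $D<0$ and only one if $D=0$, so assume $D>0$.

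\medskip\noindent\emph{Idle units.}
Being idle rather than active at a time $t\in I_j$ saves
\[
g(t)=\max(\idle+\work-\G_j,\,0)-\max(\idle-\G_j,\,0).
\]
The cost of a schedule is the fixed cost of being active throughout $[0,T[$, minus the savings of its idle units. Number these units $x=0,\dots,D-1$ from left to right, and call the number $k_x$ of tasks that precede unit $x$ its \emph{position}. A schedule is just an interleaving of the tasks with the idle units, that is, a sequence $0\le k_0\le\dots\le k_{D-1}\le n$. Unit $x$ comes after $x$ idle units and $W_{k_x}$ active ones, so it occurs at time $x+W_{k_x}$. We must therefore maximize
\begin{equation}
\label{eq.saving}
\sum_{x=0}^{D-1} g(x+W_{k_x})
\qquad\text{subject to}\qquad 0\le k_0\le\dots\le k_{D-1}\le n .
\end{equation}

\medskip\noindent\emph{Batches.}
Let $0=d_1<\dots<d_m$ be the numbers of the form $b_j-W_k$ that lie in $[0,D[$, and let $d_{m+1}=D$. They cut the idle units into $m\le (n+1)J$ \emph{batches} $[d_r,d_{r+1}[$. Since $g$ changes only at the points $b_j$,
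\[
g(x+W_k)=g(d_r+W_k)\qquad\text{for all } x\in[d_r,d_{r+1}[ \text{ and } 0\le k\le n .
\]
Thus, within a batch, the saving of a unit depends only on its position.

Take an optimal sequence. In each batch, pick a unit with the largest saving and give its position to the whole batch. No saving decreases. The sequence remains non-decreasing, because the picked positions form a subsequence of the original one. Hence it suffices to choose one position per batch.

\medskip\noindent\emph{Recurrence.}
Let $\Opt(r,k)$ be the largest total saving of the first $r$ batches when they receive non-decreasing positions in $\{0,\dots,k\}$. The position of batch $r$ is either less than $k$ or equal to $k$. So, for $1\le r\le m$ and $0\le k\le n$,
\begin{equation}
\label{eq.dp}
\Opt(r,k)=\max\bigl\{\Opt(r,k-1),\ \Opt(r-1,k)+(d_{r+1}-d_r)\,g(d_r+W_k)\bigr\},
\end{equation}
where $\Opt(0,k)=0$ and $\Opt(r,-1)=-\infty$. The maximum in~\eqref{eq.saving} is $\Opt(m,n)$, and backtracking gives the positions. Task $v_i$ then starts at $W_{i-1}$ plus the total size of the batches with position less than $i$.

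\medskip\noindent\emph{Running time.}
The $d_r$ are obtained by merging, one after the other, $n+1$ sorted lists of length at most $J$. For each $k$, one scan of the batches and the intervals gives all values $g(d_r+W_k)$. The table has $O(nm)$ entries. Each of these stages takes $O(n^2J)$ operations in total. All savings lie between $0$ and $T\cdot\work$, so the numbers involved have polynomial length.
\end{proof}

\paragraph{Comparison with earlier proofs.}
The cost of a task is a sum over its whole execution, so it is piecewise \emph{linear} in the start time. This is why the proofs recalled in Section~\ref{sec.related} have to shift blocks or track the breakpoints of value functions. The saving of an idle unit is a single value of $g$, so it is piecewise \emph{constant}. As a result, one copying step replaces the block lemma of~\cite{SBRM25}, with its choice of direction, its three stopping cases and its induction. The enumeration of blocks disappears as well, and the cost of a task is never computed.

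\subsection{NP-completeness with several processors}

The next statement implies~\cite[Theorem~4.3]{SBRM25}, which is proved there from 3-Partition with an alternating power profile. A constant profile is enough, by the classical greedy coloring of intervals.

\begin{theorem}
\label{th.several}
If $P$ is part of the input, the decision problem is strongly NP-complete. This holds even with independent tasks, $\idle^i=0$ and $\work^i=1$ for $1\le i\le P$, and $J=1$.
\end{theorem}

\begin{proof}
Bin Packing asks whether positive integers $a_1,\dots,a_n$ can be distributed among $K$ bins so that each bin has sum at most $B$. It is strongly NP-complete~\cite{GJ79}. Create a task of length $a_i$ on its own processor for each $i$, and set $T=B$, $\G_1=K$ and $C=0$. A schedule has cost $0$ exactly when at most $K$ tasks run at any time.

Given a packing, run the tasks of each bin back to back from time $0$. This has cost $0$. Conversely, given a schedule of cost $0$, take the tasks in order of start time, and put each into a bin whose earlier tasks have all finished. Such a bin exists, since otherwise $K+1$ tasks would be running. The tasks of a bin occupy disjoint parts of $[0,B[$, so their lengths sum to at most $B$.
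\end{proof}

The abstract and conclusion of~\cite{SBRM25} also state NP-hardness for as few as two processors. The reduction given there, like the one above, uses one processor per task, so this case needs its own argument. We give one in Appendix~\ref{app.two}.

\begin{theorem}
\label{th.two}
For $P=2$, the decision problem is NP-complete in the ordinary sense. This holds even with independent tasks and $\idle^i=0$, $\work^i=1$ for $i=1,2$.
\end{theorem}

For independent tasks and fixed $P$, strong NP-hardness would imply $\mathrm{P}=\mathrm{NP}$. Indeed, take as a state the current time and the amount of work done on each processor. The state determines which sets of processors may be active in the next time unit, and at what cost. A shortest path through these at most $(T+1)^{P+1}$ states solves the problem in pseudo-polynomial time.

\section{Conclusions}
\label{sec.conclusion}

On one processor with a fixed task order, carbon-aware scheduling amounts to assigning idle units, in order, to the gaps around the tasks. The units form at most $(n+1)J$ batches that need not be split, and recurrence~\eqref{eq.dp} places these batches optimally. The argument works because the saving of an idle unit depends only on when it occurs. With two processors, it also depends on what the other processor is doing, and the problem is already NP-hard. A natural next question is how well the optimum can be approximated for a fixed number of processors.

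\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th.two}}
\label{app.two}

Partition is the following NP-complete problem~\cite{GJ79}: given positive integers $a_1,\dots,a_q$ with even sum $2B$, is there a set $S$ of indices with $\sum_{i\in S}a_i=B$? Let
\[
L_i=4B(q+i),\qquad \Lambda=\sum_{i=1}^{q}L_i,\qquad A=6\Lambda .
\]
We build the following instance in polynomial time.
\begin{itemize}
\item Processor $p_1$ runs $u_1,\dots,u_q$ in this order, each of length $A$.
\item Processor $p_2$ runs $y_1,z_1,\dots,y_q,z_q$ in this order, where $\omega(y_i)=L_i-a_i$ and $\omega(z_i)=L_i+a_i$. These lengths are positive and sum to $2\Lambda$.
\item The deadline is $T=qA+\Lambda$, and the cost bound is $C=B$.
\item For $1\le i\le q$, \emph{window} $i$ starts at $(i-1)A+3\Lambda$ and has length $L_i$. The budget is $2$ in the windows and $1$ elsewhere.
\end{itemize}
The cost of a schedule is the number of time units outside the windows during which both processors are active.

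Processor $p_1$ is idle for only $\Lambda$ time units, so $u_i$ always covers $[(i-1)A+\Lambda,\,iA[$. This range contains window $i$ with a margin of at least $2\Lambda$ on each side, and it meets no other window. Consequently:
\begin{quote}
$(*)$ A task of $p_2$ that meets window $i$ runs entirely during $u_i$ and meets no other window.
\end{quote}

Suppose that $S$ solves Partition. Run $q$ phases back to back from time $0$. Phase $i$ consists of $y_i$ followed by $u_i$ if $i\in S$, and of $u_i$ followed by $z_i$ otherwise. The phases have total length $qA+\Lambda-B+B=T$. Start the remaining task of each pair $y_i,z_i$ at the beginning of window $i$. By $(*)$, it runs during $u_i$, so the order on $p_2$ is respected. It exceeds its window by $a_i$ if $i\in S$, and it fits otherwise. The cost is therefore $B$.

Conversely, consider a schedule of cost at most $B$. Let $h_i$ be the total length of the tasks of $p_2$ that meet window $i$. We claim that
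\begin{equation}
\label{eq.two}
\sum_{i=1}^{q}\max(h_i-L_i,\,0)\le B
\qquad\text{and}\qquad
\sum_{i=1}^{q}\max(L_i-h_i,\,0)\le B .
\end{equation}
The first inequality holds because, by $(*)$, every time unit that such a task spends outside its window costs $1$. For the second, the total work is $T+\Lambda$, so both processors are active during at least $\Lambda$ time units. At least $\Lambda-B$ of these lie in windows. Hence $\sum_i\min(h_i,L_i)\ge\Lambda-B$, which is the second inequality.

In particular, $|h_i-L_i|\le B$ for all $i$, so some task of $p_2$ meets window $i$. Only one does, because any two have total length at least $2(L_1-2B)=L_q+4B$. This task is $y_i$ or $z_i$, because the lengths of $y_j$ and $z_j$ differ from $L_i$ by at least $2B$ when $j\ne i$. Let $S$ be the set of indices $i$ for which it is $z_i$. Then~\eqref{eq.two} reads $\sum_{i\in S}a_i\le B$ and $\sum_{i\notin S}a_i\le B$. The two sums add up to $2B$, so $S$ solves Partition. \qed

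\end{document}
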